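# Sharp lower bounds for methods using derivatives of the L¹-tracking functional in the planar Robin inverse problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the planar Robin inverse problem with a nonnegative flux and exact data $f$, and the functional $\mathcal F(\varphi)=\int_M|u_\varphi-f|$. Chaabane, Ferchichi and Kunisch proved that $\mathcal F$ is differentiable away from the solution and proposed to base a Newton-type method on it. We determine how fast a method can converge if it sees the data only through the expansions of $\mathcal F$ up to order $m\ge1$ at the points it visits.

Let the unknown parameter range over a ball of positive functions in $L^\infty$ (the case $s=0$), or in $C^s$ with $s>0$ not an integer and a $C^{1+s}$ boundary. The best worst-case error of a deterministic method after $n$ evaluations has exact order $(m+1)^{-sn}$ in $L^1$ and $(m+1)^{-(s+1)n}$ in the dual norm of $H^1$. The best order of convergence of the values of $\mathcal F$ is $m+1$. Moreover, there is one random parameter for which every measurable method of this kind, randomized or not, almost surely fails to converge superlinearly in the parameter.

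## Introduction

Let $\Omega\subset\mathbb R^2$ be a bounded Jordan domain of class $C^{1,\beta}$, $0<\beta<1$. Two points cut $\partial\Omega$ into open arcs $\Gamma_1$ and $\Gamma_2$, and $M$ is an open arc with $\overline M\subset\Gamma_1$. Fix a flux $\Phi\in C_0^0(\Gamma_1)$ with $\Phi\ge0$, $\Phi\not\equiv0$. For $\varphi$ in
$$\Phi_{ad}=\{\varphi\in L^\infty(\Gamma_2):\ \varphi\ge0,\ \varphi\not\equiv0\},$$
let $u_\varphi$ be the solution of
$$(RP)\qquad \Delta u=0\ \text{ in }\Omega,\qquad \partial_\nu u=\Phi\ \text{ on }\Gamma_1,\qquad \partial_\nu u+\varphi u=0\ \text{ on }\Gamma_2 .$$
The Robin inverse problem is to find $\varphi_{inv}$ from $f=u_{\varphi_{inv}}|_M$. Chaabane, Ferchichi and Kunisch [6] approach it by minimizing
$$\mathcal F(\varphi)=\int_M|u_\varphi-f| .$$
They prove Newton differentiability, and they show that $S_\varphi=\{x\in M:u_\varphi(x)=f(x)\}$ is finite when $\varphi\ne\varphi_{inv}$. At such points of $\mathrm{Int}(\Phi_{ad})$ they deduce
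$$D\mathcal F(\varphi)h=\int_M\operatorname{sign}(u_\varphi-f)\,u^1_\varphi(h),$$
where $u^1_\varphi$ is the derivative of the state. They recall that Newton differentiability is the usual route to local superlinear convergence, and they end by proposing a Newton-type method built from $\mathcal F$ and its derivative.

We show that the finiteness of $S_\varphi$ also limits every such method. The derivatives of $\mathcal F$ see $f$ only at the points of $S_\varphi$. Roughly, one evaluation with $m$ derivatives can multiply the number of known conditions on $f$ by $m+1$, and by no more.

To state the results, fix an integer $m\ge1$, a parameter $\varphi_0\in\Phi_{ad}$ and a radius $0<\rho<\operatorname{ess\,inf}\varphi_0$. Put
$$\mathcal B_s=\{\chi:\ \|\chi-\varphi_0\|_{(s)}\le\rho\}.$$
For $s=0$ the norm is that of $L^\infty(\Gamma_2)$. For $s>0$ it is that of $C^s(\overline{\Gamma_2})$, and **we then assume that $s$ is not an integer, $\varphi_0\in C^s(\overline{\Gamma_2})$ and $\partial\Omega\in C^{1+s}$**. The box constraint set of [6] contains such balls when its two bounds differ. We also use the norm
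$$\|h\|_*=\sup\Big\{\int_{\Gamma_2}hv:\ \|v\|_{H^1(\Gamma_2)}\le1\Big\}.$$
It is weaker than every $L^p$ norm, and on bounded sets of $L^\infty$ it metrizes the weak-$*$ convergence used in [6].

An *$m$-jet method* chooses trial points $\varphi_1,\varphi_2,\dots\in\Phi_{ad}$ and learns, at each of them, $\mathcal F(\varphi_n+h)$ up to an error $o(\|h\|_\infty^m)$. It knows the direct problem completely and may compute without limit between evaluations. The best worst-case bounds over $\varphi_{inv}\in\mathcal B_s$ turn out to be, up to constant factors,
$$\|\varphi_n-\varphi_{inv}\|_{L^1}\asymp(m+1)^{-sn},\qquad \|\varphi_n-\varphi_{inv}\|_*\asymp(m+1)^{-(s+1)n},\qquad \log\frac1{\mathcal F(\varphi_n)}\asymp(m+1)^n .$$

The first part of the paper represents the states by holomorphic functions. The second identifies what one evaluation reveals. The third proves the lower bounds, first for a single parameter adapted to the method, and then, with a weaker exponent for the parameter error, for a random parameter independent of the method. Since $\rho$ can be arbitrarily small, a good initial guess does not restore superlinear convergence per evaluation. The last part constructs a method that attains the bounds.

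Uniqueness and logarithmic stability for the Robin inverse problem are treated in [2], [5], and rates for $L^1$ fitting under impulsive noise in [12]. Newton methods have been analysed for finitely many Robin unknowns [4], [10], and for regularized, smoothed $L^1$ fitting [8]. These methods use the residual $u_\varphi-f$ itself. The closest positive result that uses only values and subgradients is that of Charisopoulos and Davis [7]. They obtain superlinear convergence for sharp semismooth functions on $\mathbb R^d$, with up to $d$ evaluations per step. Our bounds exclude an analogue for $\mathcal F$. General lower bounds in optimization, such as [1], [11], [14], design a hard objective within a large class. Here the operator is fixed and only $\varphi_{inv}$ may vary. We know of no earlier lower bound in this setting.

Several ideas are borrowed. The adversary argument follows Nemirovsky and Yudin [14]. Perturbing by a product which vanishes wherever a method has looked is the device behind the maximal order theorems for scalar equations [3], [13]. Blaschke products play a similar role in [9]. Summing perturbations to get one instance that is hard for all $n$ is familiar from the asymptotic setting of [16]; see also [11].

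Gradient, Newton, quasi-Newton, bundle and trust region methods applied to $\mathcal F$ within $\Phi_{ad}$ are $m$-jet methods, with any penalty, projection or line search. Methods that read the residual directly, such as Gauss–Newton, are not. The obstruction is particular to the exponent one: for $1<p<\infty$, a single gradient of the $L^p$-tracking functional determines $\varphi_{inv}$ (Remark 1).

Throughout, $c$ and $C$ are positive constants depending only on the geometry, $\Phi$, $\varphi_0$, $\rho$, $s$ and $m$.

## 1 Holomorphic representation of $u_\varphi$

By [6, Lemmas 1–3], the map $\varphi\mapsto u_\varphi\in H^1(\Omega)$ is locally Lipschitz and decreasing on $\Phi_{ad}$, and $\inf u_\varphi>0$. We also use the Kellogg–Warschawski theorem [15, §3.3]: for non-integer $\alpha>0$, a Riemann map of a $C^{1+\alpha}$ Jordan domain extends to a $C^{1+\alpha}$ diffeomorphism of the closures.

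By Fourier expansion on the disc, a harmonic function in $H^1(\Omega)$ with normal derivative in $L^2$ has its trace in $H^1(\partial\Omega)$. Comparison with constant parameters then gives a constant $C_*\ge1$ such that
$$c\le u_\chi\le C_*,\qquad \|u_\chi\|_{H^1(\Gamma_2)}\le C\qquad(\chi\in\mathcal B_0).\tag{1}$$

Let $\mathbb D$ be the unit disc. Let $\zeta$ map $\Omega$ conformally onto the upper half of $\mathbb D$, sending $\Gamma_2$ to the semicircle. On $\Gamma_2$ write $\zeta=e^{i\theta}$ and $t=\cos\theta$. Since $(\zeta+\zeta^{-1})/2$ maps $\Omega$ onto a half-plane, $t$ is a $C^{1+s}$ coordinate on $\overline{\Gamma_2}$. Arclength there is $\gamma\,dt$, with $\gamma\in C^s$ positive. The set $J=\zeta(\overline M)$ is a compact interval in $(-1,1)$, on which arclength is $\omega\,dx$, with $\omega$ positive and continuous. We fix radii
$$0<b_0<b<b_1<b_2<1,\qquad J\subset[-b_0,b_0].$$

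A *real function* will mean a holomorphic function $V=\sum a_kz^k$ on $\mathbb D$ with real coefficients. We write $V^\flat=\operatorname{Re}V\circ\zeta$ and $\|V\|_\infty=\sup_{\mathbb D}|V|$.

Let $w\in H^1(\Omega)$ be harmonic, with $\partial_\nu w=0$ on $\Gamma_1$ and $\partial_\nu w=g\in L^2(\Gamma_2)$. Even reflection shows that $w=V^\flat$ for a real function $V$. Green's formula gives
$$\frac\pi2\,ka_k=\int_{\Gamma_2}g\cos k\theta,\qquad \int_{\Gamma_2}gw=\int_\Omega|\nabla w|^2=\frac\pi2\sum ka_k^2 .\tag{2}$$
By the Bessel and Parseval relations, with norms in $L^2(\Gamma_2)$,
$$\sum k^2a_k^2\le C\|g\|^2,\qquad \|w\|^2\le C\sum a_k^2,\qquad \|V\|_\infty\le C(\|w\|+\|g\|).\tag{3}$$

For $\varphi\in\Phi_{ad}$, define the real function $W_\varphi$ by $W_\varphi^\flat=u_\varphi-u_{\varphi_0}$. By (3), $\varphi\mapsto W_\varphi$ is locally Lipschitz for $\|\cdot\|_\infty$ and bounded on $\mathcal B_0$. When $\varphi_{inv}=\chi$, the functional is
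$$\mathcal F_\chi(\varphi)=\int_J|W_\varphi-W_\chi|\,\omega\,dx .$$

The next lemma goes back from real functions to parameters. Put $\bar s=\lceil s\rceil$ and $E(z)=\big(\frac{1-z^2}2\big)^{4\bar s+2}$.

**Lemma 1** *(i) Let $\psi\in\mathrm{Int}(\Phi_{ad})$, and let $H$ be a real function, holomorphic near $\overline{\mathbb D}$. If $\eta=\|H\|_\infty+\|H'\|_\infty$ is small enough, then $W_\psi+EH=W_\varphi$ for some $\varphi\in\mathrm{Int}(\Phi_{ad})$ with $\|\varphi-\psi\|_\infty=O(\eta)$. This holds uniformly for $\psi\in\mathcal B_0$.*

*(ii) There is $\varepsilon_0\in(0,1]$ with the following property. If real polynomials $H_i$ satisfy $\sum_i(1+\deg H_i)^{s+1}\|H_i\|_\infty\le\varepsilon_0$, then $E\sum_iH_i=W_\chi$ for some $\chi\in\mathcal B_s$.*

**Proof:** Let $V=EH$ and $v=V^\flat$. Then $\partial_\nu v=0$ on $\Gamma_1$, while on $\Gamma_2$
$$\partial_\nu v=\frac{\operatorname{Re}(zV'(z))}{\gamma\sin\theta},\qquad \frac{1-z^2}2=-iz\sin\theta\qquad(z=e^{i\theta}).$$
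Hence $|v|+|\partial_\nu v|\le C\eta$ on $\Gamma_2$. The function $u_\psi+v$ solves (RP) for
$$\varphi=\psi-\frac{\partial_\nu v+\psi v}{u_\psi+v}.\tag{4}$$
This proves (i). With Bernstein's inequality it also proves (ii) for $s=0$.

Now let $s>0$, and let $H$ be a polynomial with $\deg H<N$ and $\|H\|_\infty\le1$. Put $\varrho=(1-t^2)^{\bar s}$. Both $v/\varrho$ and $\gamma\,\partial_\nu v/\varrho$ have the form $(\sin\theta)^{2\bar s}G(\theta)$, where $|G^{(j)}|\le CN^{j+1}$ for $j\le\bar s$. Each application of $d/dt=-(\sin\theta)^{-1}d/d\theta$ lowers the power of $\sin\theta$ by at most two. So their $t$-derivatives of order $j\le\bar s$ are $O(N^{j+1})$, and interpolation gives
$$\|v/\varrho\|_{(s)}+\|\partial_\nu v/\varrho\|_{(s)}\le CN^{s+1}.$$
For $v=(E\sum H_i)^\flat$ the left side is therefore at most $C\varepsilon_0$. With $Z=\varrho/u_{\varphi_0}$, formula (4) for $\psi=\varphi_0$ reads
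$$\chi-\varphi_0=-\frac{\partial_\nu v+\varphi_0v}{\varrho}\cdot\frac{Z}{1+Zv/\varrho}.$$

It remains to check that $Z\in C^s(\overline{\Gamma_2})$. On the half-plane, $u_{\varphi_0}$ is bounded and harmonic, and satisfies on $(-1,1)$ a Robin condition with the $C^s$ coefficient $\gamma\varphi_0$. Schauder estimates on half-discs of radius comparable to $1-t^2$ give $|d^ju_{\varphi_0}/dt^j|\le C(1-t^2)^{-j}$ for $j\le\bar s$. Thus $Z$ has $\bar s$ bounded derivatives. ■

## 2 Information contained in the derivatives of $\mathcal F$

**Definition 1** *Two parameters $\chi,\tilde\chi\in\mathcal B_s$ are indistinguishable at $\varphi\in\Phi_{ad}$ if*
$$\mathcal F_\chi(\psi)-\mathcal F_{\tilde\chi}(\psi)=o(\|\psi-\varphi\|_\infty^m)\qquad\text{as }\psi\to\varphi\text{ in }\Phi_{ad}.$$
*An $m$-jet method is a sequence of maps $\varphi_n:\mathcal B_s\to\Phi_{ad}$, $n\ge1$, with two properties. The map $\varphi_1$ is constant. Further, $\varphi_{n+1}(\chi)=\varphi_{n+1}(\tilde\chi)$ whenever, for every $j\le n$, we have $\varphi_j(\chi)=\varphi_j(\tilde\chi)$ and $\chi,\tilde\chi$ are indistinguishable at this point.*

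Here $\varphi_n(\chi)$ is the $n$-th trial point when $\varphi_{inv}=\chi$. Where both functionals are $m$ times differentiable, indistinguishability means that their values and first $m$ derivatives agree. The definition also covers points where these derivatives do not exist.

**Definition 2** *The record of a real function $r\not\equiv0$ consists of:*

- *its zeros in $J$, their multiplicities, and the function $\operatorname{sign}r$ on $J$;*
- *its derivatives of order less than $ml$ at each zero of multiplicity $l$, and the number $\int_J|r|\omega$.*

*The zero function has a record of its own.*

**Lemma 2** *(i) If $W_\varphi-W_\chi$ and $W_\varphi-W_{\tilde\chi}$ have the same record, then $\chi$ and $\tilde\chi$ are indistinguishable at $\varphi$.*

*(ii) Let $r\not\equiv0$ and $\delta$ be real functions with $|\delta|\le\frac12\min(|r|,|r|^m)$ on $J$ and $\int_J\operatorname{sign}(r)\,\delta\,\omega=0$. Then $r$ and $r-\delta$ have the same record.*

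**Proof:** (i) Call the two functions $r$ and $\tilde r$, assume $r\not\equiv0$, and put $\delta=r-\tilde r$. Equality of the records gives $|\delta|\le K|r|^m$ and $|r|\le K|\tilde r|$ on $J$ for some $K\ge1$. It also gives $\int_J\operatorname{sign}(r)\delta\omega=0$.

Let $v=W_\psi-W_\varphi$ and $\eta=\|v\|_\infty=O(\|\psi-\varphi\|_\infty)$. Where $|r|>K\eta$, both $r+v$ and $\tilde r+v$ have the sign of $r$, so $|r+v|-|\tilde r+v|=\operatorname{sign}(r)\delta$. Therefore
$$|\mathcal F_\chi(\psi)-\mathcal F_{\tilde\chi}(\psi)|\le2\int_{\{|r|\le K\eta\}}|\delta|\,\omega\le2K(K\eta)^m\int_{\{|r|\le K\eta\}}\omega=o(\eta^m),$$
because $r$ has finitely many zeros in $J$.

(ii) The bound $|\delta|\le|r|/2$ preserves zeros, multiplicities and signs. The bound $|\delta|\le|r|^m$ preserves the listed derivatives. The integral condition preserves $\int_J|r|\omega$. ■

Thus the records at $\varphi_1,\dots,\varphi_n$ determine $\varphi_{n+1}$. This is the only property of a method used in Section 3. The lower bounds therefore remain true if the method is also given $S_\varphi$ and the generalized derivative $\operatorname{sign}(u_\varphi-f)\,u^1_\varphi$ of [6].

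For the upper bound we need a converse at simple zeros.

**Lemma 3** *Let $\varphi\in\mathrm{Int}(\Phi_{ad})$. Suppose that all zeros in $J$ of $r=W_\varphi-W_\chi$ and $\tilde r=W_\varphi-W_{\tilde\chi}$ are simple and interior to $J$. If $\chi$ and $\tilde\chi$ are indistinguishable at $\varphi$, then these zeros coincide, and $\delta=r-\tilde r$ vanishes to order at least $m$ at each of them.*

**Proof:** Let $v=EH$ with $H$ a real polynomial. By Lemma 1(i),
$$I(\tau):=\int_J\big(|r+\tau v|-|\tilde r+\tau v|\big)\omega=o(\tau^m).$$
Hence $I(0)=0$ and $I'(0)=\int_J(\operatorname{sign}r-\operatorname{sign}\tilde r)v\omega=0$. Since $H$ is arbitrary, the signs agree, and so do the zeros.

Fix a zero $y$, and choose $H$ vanishing at the other zeros but not at $y$. For $0\le\lambda\le1$, the function $r_\lambda=\tilde r+\lambda\delta$ has the same signs and the same simple zeros as $r$. For small $\tau$, adding $\tau v$ moves only the zero $y$. It goes to $y_\lambda(\tau)=y-\tau v(y)/r_\lambda'(y)+O(\tau^2)$, uniformly in $\lambda$. Since $I(\tau)=\int_0^1\!\int_J\operatorname{sign}(r_\lambda+\tau v)\,\delta\,\omega\,dx\,d\lambda$, we obtain
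$$I(\tau)-I(0)=-2\operatorname{sign}r'(y)\int_0^1\!\!\int_y^{y_\lambda(\tau)}\delta\,\omega\,dx\,d\lambda .$$
If $\delta$ has exact order $l$ at $y$, the right side is asymptotic to a nonzero multiple of $\tau^{l+1}$, because $r'_\lambda(y)$ has constant sign. Hence $l\ge m$. ■

**Remark 1** Let $1<p<\infty$. By Lemma 1(i), the gradient of $\int_M|u_\varphi-f|^p$ at one point of $\mathrm{Int}(\Phi_{ad})$ determines $\int_J|r|^{p-1}\operatorname{sign}(r)\,EH\,\omega$ for all real polynomials $H$. It therefore determines $r$ and $f$, and hence $\varphi_{inv}$ by the identifiability theorem [6, Theorem 5].

## 3 Lower bounds for $m$-jet methods

### 3.1 Perturbations which preserve the records

For a real function $\Pi$ put
$$L(\Pi)=-\frac1{2\pi}\int_0^{2\pi}\log|\Pi(be^{i\theta})|\,d\theta .$$
This quantity is additive under products, finite if $\Pi\not\equiv0$, and nonnegative if $\|\Pi\|_\infty\le1$.

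We shall take for $\Pi$ a product of powers of past residuals. These are rough on the unit circle, so we first replace $\Pi$ by polynomials. The rate $m+1$ depends on the coefficient of $L(\Pi)$ in (5) being exactly one.

**Lemma 4** *There is a constant $C_0\ge4$ such that the following holds. Let $\Pi\not\equiv0$ be real with $\|\Pi\|_\infty\le1$, and put $\Lambda=L(\Pi)+1$. Then $\int_J|\Pi|\omega\ge e^{-C\Lambda}$. For every integer $N\ge C_0\Lambda$ there are real polynomials $P,Q$ of degree at most $3N$, bounded in modulus by $1$ on $\mathbb D$ and by $|\Pi|$ on $J$, such that*
$$L(P)\le L(\Pi)+\log(4N+8),\qquad z^N\text{ divides }Q,\qquad |Q|\ge\tfrac14\text{ on }\partial\mathbb D .\tag{5}$$

**Proof:** Let $z_i$ be the zeros of $\Pi$ in $|z|<b_1$, repeated by multiplicity. Put $A=\prod(z-z_i)$, $A^*=\prod(1-\bar z_iz)$ and $B=A/A^*$. Then $|\Pi/B|\le1$, so $L(B)\le L(\Pi)$. Each zero contributes at least $\log(1/b_1)$ to $L(B)$, whence $\deg A\le C\Lambda$.

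The function $-\log|\Pi/B|$ is nonnegative and harmonic in $|z|<b_1$, and is at most $L(\Pi)$ at $0$. Harnack's inequality gives
$$|\Pi|\ge e^{-C\Lambda}\max(|A|,|B|)\qquad\text{on }|z|\le b.\tag{6}$$
The mean of $\log|x-z_i|$ over $J$ is at least $-C$. Jensen's inequality and (6) therefore give the first assertion.

*Construction of $Q$.* Let $U$ be the Taylor polynomial of degree $N$ of $1/A^*$. Since $|1/A^*|\le e^{C\Lambda}$ on $|z|\le1/b_2$, we have $|A^*U-1|\le e^{C\Lambda}b_2^N\le\frac12$ on $\overline{\mathbb D}$ if $C_0$ is large. Take
$$Q=\tfrac12z^NAU=\tfrac12z^NB\,(A^*U).$$
Then $\frac14\le|Q|\le\frac34$ on $\partial\mathbb D$. On $J$ we have $|Q|\le b_0^N|B|\le|\Pi|$ by (6), for $C_0$ large.

*Construction of $P$.* Let $\Pi_N$ be the Taylor polynomial of degree $N$ of $\Pi$, and let $R=\Pi-\Pi_N$. Then $\|\Pi_N\|_\infty\le N+1$. On $|z|=b_2$ we have $|R|\le Cb_2^N$ and $|A|\ge e^{-C\Lambda}$. The Hermite interpolant $H$ of $R$ at the zeros of $A$ is real and satisfies
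$$H(z)=\frac1{2\pi i}\oint_{|y|=b_2}\frac{A(y)-A(z)}{y-z}\frac{R(y)}{A(y)}dy,\qquad (R-H)(z)=\frac{A(z)}{2\pi i}\oint_{|y|=b_2}\frac{R(y)\,dy}{A(y)(y-z)},$$
the second formula for $|z|<b_2$. For $C_0$ large these give $\|H\|_\infty\le1$ and, by (6), $|R-H|\le\frac12|\Pi|$ on $|z|\le b$. Take $P=(\Pi_N+H)/(2N+4)$. Then $\|P\|_\infty\le1$, and $|\Pi|/(4N+8)\le|P|\le|\Pi|$ on $|z|\le b$. ■

**Lemma 5** *Let $\Pi$ be as in Lemma 4, let $\lambda_1,\dots,\lambda_q$ be linear functionals on the real polynomials divisible by $E$, and let $N\ge C_0(L(\Pi)+q+1)$ be an integer. Then there are real polynomials $X$ and $Y$, each of the form $EH$ with $\deg H\le4N$ and $\|H\|_\infty\le1$, such that:*

- *every $\lambda_i$ annihilates $X$ and $Y$, and $|X|,|Y|\le|\Pi|$ on $J$;*
- *$\int_\Omega|\nabla X^\flat|^2\ge cN$ and $\|X^\flat\|_{H^1(\Gamma_2)}\le CN$;*
- *$L(Y)\le L(\Pi)+C(q+\log N)$.*

**Proof:** We use a vertex argument which is standard in the theory of widths. Put $d=2q+1$. To a real cosine polynomial $T$ of degree at most $d$ associate the real polynomial $p$ with $p(e^{i\theta})=\frac12e^{id\theta}T(\theta)$. Its degree is at most $2d\le N$.

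Let $U$ be either $P$ or $Q$. The conditions $\lambda_i(EUp)=0$ define a space of polynomials $T$ of dimension greater than $d/2$. In this space consider the polytope
$$|T(\pi j/4d)|\le1,\qquad 0\le j\le4d.$$
On it, Bernstein's inequality gives $\max|T|\le1+\frac\pi8\max|T|$. Thus $|T|\le2$ and $|T'|\le2d$, and the polytope is compact. At a vertex, more than $d/2$ constraints are active, and $|T|\ge\frac12$ within distance $1/(4d)$ of each active point. The corresponding $p$ satisfies $\|p\|_\infty\le1$, and $|p|\ge\frac14$ on a subset of $\partial\mathbb D$ of length at least $\frac18$.

For $U=Q$ put $X=EQp$. Its norm in $L^2(\partial\mathbb D)$ is at least $c$, and it is divisible by $z^N$. So (2) gives the energy bound. The factor $E$ and Bernstein's inequality give $|dX^\flat/dt|\le CN$.

For $U=P$ put $Y=EPp$. Some coefficient of $p$ has modulus at least $1/(8d+4)$. Each coefficient of $p(bz)$ is at most $2^{2d}$ times its Mahler measure $e^{-L(p)}$. Hence $L(p)\le Cd$, and (5) completes the proof. ■

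We need two further observations. First, let $r=W_\varphi-W_\chi$ with $\varphi\in\Phi_{ad}$ and $\chi\in\mathcal B_0$. Positivity of $u_\varphi$ and (1) give $\operatorname{Re}r\ge-C_*$ on $\mathbb D$, however large or small $\varphi$ is. So $\hat r=r/(r+2C_*)$ satisfies
$$|\hat r|\le\min(1,|r|),\qquad L(\hat r)\le C+\frac1{2\pi}\int_0^{2\pi}\log^+\frac1{|r(be^{i\theta})|}\,d\theta .\tag{7}$$

Second, for $\varphi\in\Phi_{ad}$ and $X$ as in Lemma 5, put
$$\mathcal E(\chi)=\int_{\Gamma_2}(\varphi-\chi)u_\chi X^\flat=\int_{\Gamma_2}(\varphi u_\chi+\partial_\nu u_\chi)X^\flat .$$
This is an affine function of $W_\chi$, with linear part $\ell(V)=\int_{\Gamma_2}(\varphi V^\flat+\partial_\nu V^\flat)X^\flat$. Since $\varphi\ge0$, we get from (1), (2) and Lemma 5 that
$$\ell(X)\ge cN,\qquad |\mathcal E(\chi)|\le C\min\big(\|\varphi-\chi\|_{L^1},\,N\|\varphi-\chi\|_*\big)\qquad(\chi\in\mathcal B_0).\tag{8}$$

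### 3.2 Deterministic methods

**Theorem 1** *Let $\alpha_n\ge0$ with $\sum\alpha_n\le1$. For every $m$-jet method there is $\varphi_{inv}\in\mathcal B_s$ whose trial points satisfy, for all $n\ge1$,*
$$\|\varphi_n-\varphi_{inv}\|_{L^1}\ge c\,\alpha_n(m+1)^{-sn},\qquad \|\varphi_n-\varphi_{inv}\|_*\ge c\,\alpha_n(m+1)^{-(s+1)n},$$
$$\mathcal F(\varphi_n)\ge\exp\big(-C(m+1)^n\big).$$
*The constants depend neither on the method nor on $(\alpha_n)$.*

With $\alpha_n=1/(2n^2)$ we obtain $\liminf\|\varphi_n-\varphi_{inv}\|_*^{1/n}\ge(m+1)^{-s-1}$, which excludes superlinear convergence.

**Proof:** We construct parameters $\chi_0=\varphi_0,\chi_1,\dots$ in $\mathcal B_s$. We write $\varphi_n=\varphi_n(\chi_{n-1})$ and
$$r_n=W_{\varphi_n}-W_{\chi_n},\qquad \lambda_n(V)=\int_J\operatorname{sign}(r_n)V\omega,\qquad \Pi_n=\prod_{j=1}^n\hat r_j^{\,m},\qquad \Lambda_n=L(\Pi_n).$$
Thus $\Pi_0=1$ and $\Lambda_0=0$. Let $\varepsilon=5^{-s-1}\varepsilon_0/2$.

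*Step 1: The construction.* At stage $n$ put $N_n=\lceil C_0(\Lambda_{n-1}+2n)\rceil$. Apply Lemma 5 to $\Pi_{n-1}$ and the functionals $\lambda_j,\ell_j$, $j<n$, to obtain $X_n$. Let $\mathcal E_n$ and $\ell_n$ be associated with $\varphi_n$ and $X_n$ as above. Apply Lemma 5 again, with $\ell_n$ added to the list, to obtain $Y_n$. Define
$$W_{\chi_n}=W_{\chi_{n-1}}+\varepsilon N_n^{-s-1}\big(\pm\alpha_nX_n+\tau_n2^{-n}Y_n\big),\qquad|\tau_n|\le1 .$$
Whatever the signs and the $\tau_n$, Lemma 1(ii) shows that the partial sums define parameters $\chi_n\in\mathcal B_s$, and that the full series defines $\chi_\infty\in\mathcal B_s$. By (8) we can choose the sign, independently of $\tau_n$, so that
$$|\mathcal E_n(\chi_n)|\ge c\,\alpha_nN_n^{-s}.\tag{9}$$

To choose $\tau_n$, note that for complex $y$ and $0<|\delta|\le1$,
$$\frac12\int_{-1}^1\log^+\frac1{|y-\tau\delta|}\,d\tau\le\log\frac1{|\delta|}+1,$$
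because $|y-\tau\delta|\ge|\delta|\,|\tau-\operatorname{Re}(y/\delta)|$. Average this over $|z|=b$, with $\delta=\varepsilon2^{-n}N_n^{-s-1}Y_n(z)$. By (7) and Lemma 5, some $\tau_n$ gives
$$L(\hat r_n)\le\Lambda_{n-1}+C(n+\log N_n).$$
In particular $r_n\not\equiv0$, and the construction continues.

*Step 2: Growth of $\Lambda_n$.* Since $\Lambda_n=\Lambda_{n-1}+mL(\hat r_n)$, we have
$$\Lambda_n\le(m+1)\Lambda_{n-1}+C\big(n+\log(1+\Lambda_{n-1})\big).$$
Using $\log(1+x)\le x$, we first get $\Lambda_n\le C^n$. The last term is therefore $O(n)$. Dividing by $(m+1)^n$ and summing gives
$$\Lambda_n+N_n\le C(m+1)^n.\tag{10}$$

*Step 3: The limit parameter produces the same trial points.* Let $j\le i\le\infty$ and $\delta=W_{\chi_i}-W_{\chi_j}$. Every $X_n$ and $Y_n$ with $n>j$ is bounded on $J$ by $|\hat r_j|^m\le\min(|r_j|,|r_j|^m)$. The moduli of their coefficients in $\delta$ sum to at most $2\varepsilon\le\frac12$. Also $\lambda_j(\delta)=\ell_j(\delta)=0$. This includes $i=\infty$, since the series and its normal derivative converge uniformly.

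By Lemma 2(ii), $W_{\varphi_j}-W_{\chi_i}$ has the same record as $r_j$. By Lemma 2(i) and induction on $n$, all the $\chi_i$ with $n-1\le i\le\infty$ produce the trial points $\varphi_1,\dots,\varphi_n$.

Take $\varphi_{inv}=\chi_\infty$. Then $\mathcal E_n(\varphi_{inv})=\mathcal E_n(\chi_n)$, and (8), (9), (10) give the first two bounds. Finally $\mathcal F(\varphi_n)=\int_J|r_n|\omega\ge\int_J|\hat r_n|\omega$, so Lemma 4 and (10) give the third. ■

### 3.3 Random parameters and randomized methods

Let $\xi_0,\xi_1,\dots$ be independent and uniform on $[-1,1]$. By Lemma 1(ii), the formula
$$W_{\varphi_{inv}}=\frac{\varepsilon_0}2\,E\sum_{k\ge0}\frac{\xi_kz^k}{(k+1)^{s+3}}\tag{11}$$
defines a random element of $\mathcal B_s$. We call a method *measurable* if each map $\xi\mapsto\varphi_n\in L^2(\Gamma_2)$ is Borel. Its records are then Borel functions of $\xi$.

We must control the law of $\xi$ given the records. Call a probability measure $\mu$ *regular on* a bounded convex set $\mathcal C\subset\mathbb R^D$ if it is carried by $\mathcal C$ and has a density there of the following form. With respect to Lebesgue measure on the affine hull of $\mathcal C$, the density is a constant times a product of at most $D-\dim\mathcal C$ affine functions $l_i$, each nonnegative on $\mathcal C$.

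If an affine function $\lambda$ varies by at least $1$ on $\mathcal C$, then
$$\mu(|\lambda|\le\eta)\le2D\eta .\tag{12}$$
Indeed, $\mu$ is the projection of the uniform measure on the convex set $\{(\xi,y):\xi\in\mathcal C,\ 0\le y_i\le l_i(\xi)\}$, whose dimension is at most $D$. Its closure contains the cones joining any level section of $\lambda$ to a maximum point and to a minimum point of $\lambda$. Comparing volumes shows that the density of $\lambda$ is at most $D$.

**Lemma 6** *Let $\xi\in\mathbb R^D$ have a law regular on $\mathcal C$, and let $\xi\mapsto r_\xi$ be an injective affine map into the real functions. For almost every value of the record of $r_\xi$, the conditional law of $\xi$ is regular on the set of points of $\mathcal C$ with that record.*

**Proof:** We first condition only on the zeros, multiplicities and signs, and argue by induction on $d=\dim\mathcal C$. The case $d=0$ is trivial.

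Let $d\ge1$. After dividing by a fixed polynomial, we may assume that the $r_\xi$, $\xi\in\mathcal C$, have no common zero in $J$. Whenever $r_\xi(x)=0$, the affine function $\xi\mapsto r_\xi(x)$ is then nonconstant on $\mathcal C$. Apply Sard's theorem to the projection $(x,\xi)\mapsto\xi$ on the manifold $\{r_\xi(x)=0\}$. It shows that almost surely all interior zeros are simple. Zeros at the endpoints of $J$ also have probability zero.

Up to a null set, $\mathcal C$ is partitioned into the two convex sets $\{\pm r_\xi>0\text{ on }J\}$ and the convex sets
$$\mathcal C_x^\pm=\{\xi\in\mathcal C:\ r_\xi(x)=0,\ \ \pm r_\xi>0\text{ on }J\cap(-\infty,x)\},\qquad x\in\operatorname{int}J .$$
The zeros and signs determine the piece containing $\xi$. On the first two pieces they are constant, and conditioning merely restricts the density.

Elsewhere the first zero $x(\xi)$ is smooth near almost every $\xi$, with gradient of length $|\nabla_\xi r_\xi(x)|/|r_\xi'(x)|$. The numerator depends only on $x$. By the coarea formula, conditioning on $\mathcal C_x^\pm$ multiplies the density by a constant times the nonnegative affine function $\mp r'_\xi(x)$. This is the familiar Kac–Rice factor. Almost surely $\dim\mathcal C_x^\pm=d-1$. We have gained one factor and lost one dimension, so the new law is regular, and the induction hypothesis applies.

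Once the zeros, multiplicities and signs are fixed, the rest of the record is affine in $\xi$. Conditioning on it restricts the density to an affine slice, which preserves regularity. ■

**Theorem 2** *Let $\varphi_{inv}$ be given by (11). For every measurable $m$-jet method there is almost surely a finite $C_\xi$ such that, for all $n\ge1$,*
$$\mathcal F(\varphi_n)\ge\exp\big(-C_\xi(m+1)^n\big),\qquad \|\varphi_n-\varphi_{inv}\|_*\ge C_\xi^{-1}n^{-2}(m+1)^{-(s+6)n}.$$
*The same holds if the method also depends, in a jointly measurable way, on an independent random seed.*

**Proof:** By Fubini's theorem we may fix the seed. Now put $r_n=W_{\varphi_n}-W_{\varphi_{inv}}$, and define $\lambda_n,\Pi_n,\Lambda_n$ from $r_n$ as before. For a large $K$ let
$$N_n=\lceil K^3(m+1)^n\rceil,\qquad D_n=4N_n+1,\qquad \kappa_n=\frac{\varepsilon_0}{2KD_n^{s+5}} .$$
Let $\mathcal G_0$ be the event that $1-|\xi_k|\ge K^{-1}(k+1)^{-2}$ for all $k$. It has probability at least $1-2/K$. Let $\mathcal G_n$ be the part of $\mathcal G_{n-1}$ on which
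$$L(\hat r_n)\le\Lambda_{n-1}+K^2n^3,\qquad \|\varphi_n-\varphi_{inv}\|_*\ge\frac{\kappa_n}{Kn^2D_n}.\tag{13}$$
On $\mathcal G_n$ we have $\Lambda_n\le CK^2(m+1)^n$. By Lemma 4, the conclusions hold on $\bigcap_n\mathcal G_n$. Since $K$ is arbitrary, it suffices to show that $\mathcal G_{n-1}\setminus\mathcal G_n$ has probability at most $C/(Kn^2)$.

Condition on the $\xi_k$ with $k\ge D_n$, and then successively on the records of $r_1,\dots,r_{n-1}$. At each stage the next trial point is fixed, so Lemma 6 applies. The resulting law $\mu$ is regular on the set $\mathcal C\subset[-1,1]^{D_n}$ of points giving these records, and $\varphi_n$ is constant on $\mathcal C$.

We may assume that $\mathcal C$ meets $\mathcal G_{n-1}$. Choose $\xi^*$ in this intersection at which $\Lambda_{n-1}$ is within $1$ of its infimum there. For large $K$, Lemma 5 applies to $\Pi_{n-1}$ and $\lambda_1,\dots,\lambda_{n-1}$, taken at $\xi^*$, with $N=N_n$. Let $X$ and $Y$ be the resulting polynomials.

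Add $\kappa_nX$ or $\kappa_nY$ to the function (11) at $\xi^*$. The coefficients of $X/E$ and $Y/E$ have modulus at most $1$, so the new point stays in the cube by the definition of $\mathcal G_0$. By Lemma 2 it has the same records. Thus both new points lie in $\mathcal C$.

For $|z|=b$ with $Y(z)\ne0$, apply (12) to $\operatorname{Re}\big(r_n(z)/(\kappa_nY(z))\big)$. This gives
$$\int\log^+\frac{\kappa_n|Y(z)|}{|r_n(z)|}\,d\mu\le1+\log(2D_n)\le Cn\log K .$$
Let $Z\ge0$ be the mean of the integrand over $|z|=b$. By (7) and Lemma 5, on $\mathcal C\cap\mathcal G_{n-1}$,
$$L(\hat r_n)\le C+L(\kappa_nY)+Z\le\Lambda_{n-1}+Cn\log K+Z.$$
By Markov's inequality, the part of $\mathcal C\cap\mathcal G_{n-1}$ where the first condition in (13) fails has $\mu$-measure at most $C/(Kn^2)$.

By (8), the function $\mathcal E$ associated with $\varphi_n$ and $X$ varies on $\mathcal C$ by at least $c\kappa_nN_n$. If the second condition in (13) fails, then $|\mathcal E|\le C\kappa_nN_n/(Kn^2D_n)$. By (12), this also has $\mu$-measure at most $C/(Kn^2)$. ■

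## 4 A method attaining the lower bounds

For $x\in J$ let $B_x(z)=(z-x)/(1-xz)$. On $|z|\le b$ we have $|B_x|\le\vartheta:=(b_0+b)/(1+b_0b)<1$. Hence a bounded real function $V$ with $N$ zeros in $J$ satisfies
$$|V|\le\vartheta^N\|V\|_\infty\qquad\text{on }|z|\le b.\tag{14}$$

### 4.1 Stability in terms of the number of crossings

**Lemma 7** *Let $\psi,\chi\in\mathcal B_s$, and suppose that $W_\psi-W_\chi$ has at least $N\ge1$ zeros in $J$. Then $\|\psi-\chi\|_{L^2}\le CN^{-s}$ and $\|\psi-\chi\|_*\le CN^{-s-1}$.*

**Proof:** We may assume that $N$ is large. Norms are in $L^2(\Gamma_2)$, and $\eta$ stands for quantities bounded by $Ce^{-cN}$. By (14) and Cauchy's estimates, there is an integer $d$ with $cN\le d\le N$ such that the Taylor coefficients of $W_\psi-W_\chi$ satisfy $|a_k|\le\eta$ for $k\le d$.

Put $h=\psi-\chi$, $w=u_\psi-u_\chi$ and $g=\partial_\nu w=-hu_\chi-\psi w$. By (3), $\|w\|\le\eta+C\|g\|/N$. Absorbing the term in $w$ gives $\|w\|\le\eta+C\|h\|/N$.

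Let $p$ be a polynomial in $t$ of degree at most $d$. Its coefficients in the basis $\cos k\theta$ are bounded by $2\max|p|\le Cd\|p\|$. So (2) gives $|\int_{\Gamma_2}gp|\le\eta\|p\|$, and therefore
$$\Big|\int_{\Gamma_2}hu_\chi p\Big|\le\big(C\|h\|/N+\eta\big)\|p\| .\tag{15}$$

Take for $p$ the orthogonal projection of $h$ onto these polynomials. Jackson's theorem gives $\|h-p\|\le CN^{-s}$. By (1) and (15),
$$c\|h\|^2\le\int_{\Gamma_2}h^2u_\chi\le\big(CN^{-s}+C\|h\|/N+\eta\big)\|h\|,$$
which proves the first bound.

For $\|v\|_{H^1}\le1$, take instead the projection $p$ of $v/u_\chi$. By (1) and Jackson's theorem in $L^2$, $\|v/u_\chi-p\|\le C/N$. Hence $|\int_{\Gamma_2}hv|\le C\|h\|/N+\eta$, which proves the second bound. ■

### 4.2 Creating new crossings

**Lemma 8** *Let $x_1<\dots<x_l$ be interior points of $J$. There is a rational function $R$ with real coefficients, whose poles are the $x_i$, each of order $m$, with the following properties.*

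- *$|R|+|R'|\le C$ on $b\le|z|\le1$.*
- *If $h\in C^1(J)$ is real-valued with $|h|,|h'|\le\frac1{10}$, then $R+h$ has at least $ml-1$ zeros in $J$, and all its zeros in $J$ are simple and interior.*

**Proof:** For small $\tau>0$ put
$$\Theta(y)=y^{-m}\prod_{j=1}^{m-1}(y-j),\qquad R(z)=\frac1{l\tau}\sum_{i=1}^l\Theta\Big(\frac{z-x_i}\tau\Big).$$
At infinity $\Theta(y)\sim1/y$ and $\Theta'(y)\sim-1/y^2$, which gives the first property. Fix $y_0>m$ such that $y\Theta(y)\ge\frac12$ and $y^2\Theta'(y)\le-\frac12$ for real $|y|\ge y_0$. For small $\tau$, the intervals $I_i=[x_i-y_0\tau,x_i+y_0\tau]$ are disjoint and interior to $J$.

On $J$ outside these intervals, $R'\le-\frac18$, so the zeros of $R+h$ there are simple. At the endpoints of $J$ we have $|R|\ge\frac14$, so these are not zeros.

As $\tau\to0$, the function $l\tau y^m(R+h)(x_i+\tau y)$ tends to $\prod_{j=1}^{m-1}(y-j)$ in $C^1[-y_0,y_0]$, uniformly in $h$. So for small $\tau$, $R+h$ has exactly $m-1$ zeros in $I_i$, all simple. It is positive at the right end of $I_i$ and negative at the left end of $I_{i+1}$. Each of the $l-1$ gaps therefore contains a further zero. ■

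### 4.3 The optimal rates

**Theorem 3** *There is an $m$-jet method, with trial points in $\mathrm{Int}(\Phi_{ad})$, such that for all $\varphi_{inv}\in\mathcal B_s$ and $n\ge1$,*
$$\|\varphi_n-\varphi_{inv}\|_{L^2}\le C(m+1)^{-sn},\qquad \|\varphi_n-\varphi_{inv}\|_*\le C(m+1)^{-(s+1)n},$$
$$\mathcal F(\varphi_n)\le C\exp\big(-c(m+1)^n\big).$$

**Proof:** Call $\chi\in\mathcal B_s$ *consistent* if it is indistinguishable from $\varphi_{inv}$ at all trial points so far. Every choice below is made by a fixed rule from the sets of consistent parameters, so we obtain an $m$-jet method.

We maintain a set of $N\ge N_0$ interior points of $J$, called *nodes*. At each node, $W_\chi-W_{\tilde\chi}$ vanishes to order at least $m$ for all consistent $\chi,\tilde\chi$. Here $N_0\ge144$ is a constant, large enough for Step 2.

*Step 1: The first nodes.* Fix a real polynomial $H_0$ of degree $N_0$ with simple zeros, all interior to $J$. Scale it so that Lemma 1(i) applies for every $\psi\in\mathcal B_0$. Every real-valued function close enough to $EH_0$ in $C^1(J)$ has exactly $N_0$ zeros in $J$, all simple and interior.

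By Montel's theorem and the identity theorem, there is $\eta>0$ such that $EH_0+W_\psi-W_\chi$ has this property whenever $\psi,\chi\in\mathcal B_s$ and $\mathcal F_\chi(\psi)\le\eta$. By Montel's theorem again, a fixed finite subset of $\mathcal B_s$ contains such a $\psi$ for every $\chi$.

Evaluate $\mathcal F$ on that subset, and pick $\psi$ with $\mathcal F(\psi)\le\eta$. Then evaluate at the point $\varphi$ with $W_\varphi=W_\psi+EH_0$. Lemma 3 provides $N_0$ nodes. This step uses a bounded number of evaluations, at uniformly bounded trial points.

*Step 2: Multiplying the nodes.* Suppose there are $N$ nodes. Choose a consistent $\psi$, and choose $l=N-\lceil\sqrt N\rceil$ of the nodes, $x_1<\dots<x_l$. Let $R$ be given by Lemma 8, and put $B=\prod_iB_{x_i}^m$. The function $BR$ is holomorphic near $\overline{\mathbb D}$, with $\|BR\|_\infty+\|(BR)'\|_\infty\le CN$. For $N_0$ large, Lemma 1(i) gives the next trial point $\varphi$:
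$$W_\varphi=W_\psi+N^{-s-2}EBR,\qquad \|\varphi-\psi\|_\infty\le CN^{-s-1}.\tag{16}$$
For every consistent $\chi$,
$$W_\varphi-W_\chi=N^{-s-2}EB\,(R+h),\qquad h=N^{s+2}\,\frac{W_\psi-W_\chi}{EB}.$$
The function $(W_\psi-W_\chi)/B$ is holomorphic, bounded by $C$, and vanishes at the $\lceil\sqrt N\rceil$ unused nodes. By (14) and Cauchy's estimate, $|h|+|h'|\le CN^{s+2}\vartheta^{\sqrt N}\le\frac1{10}$ on $J$, for $N_0$ large.

The residual $W_\varphi-W_\chi$ does not vanish at the $x_i$, because $R$ has a pole of order exactly $m$ there. By Lemma 8, it has at least $ml-1$ zeros in $J$, all simple and interior. After the evaluation at $\varphi$, Lemma 3 shows that these zeros are common to all consistent parameters and qualify as nodes. Together with the $x_i$, they give
$$N'\ge(m+1)l-1\ge(m+1)N\big(1-3/\sqrt N\big)$$
nodes.

*Step 3: The rates.* Since $N\ge144$, we have $N'\ge\frac32N$. The product of the successive factors $1-3/\sqrt N$ is therefore bounded below. So after Step 1, the number of nodes available when $\varphi_n$ is chosen is $N\ge c(m+1)^n$.

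Lemma 7, applied to $\psi$ and $\varphi_{inv}$, and (16) give the first two bounds. On $|z|=b$ we have $|BR|\le C\vartheta^l$. The maximum principle and (14) then give $\mathcal F(\varphi_n)\le C\vartheta^l$, which is the third bound. The trial points of Step 1 are covered by enlarging $C$. ■

**Remark 2** If $m\le2$, or if $\partial\Omega\in C^{m-1,\beta}$, this method needs only values and ordinary Fréchet derivatives. On the finite subset in Step 1, only values are required. At all later trial points the zeros are simple and interior. The map $\varphi\mapsto W_\varphi$ is analytic, by a Neumann series, so these zeros depend analytically on $\varphi$. Near such a point $D\mathcal F$ is a signed sum of integrals of $DW_\varphi\,\omega$ over the intervals between zeros. It is of class $C^{m-1}$, because $\omega\in C^{m-2}$ when $m\ge2$.

**Theorem 4** *Let $1\le p\le2$. With the infima taken over all $m$-jet methods,*
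$$\inf\sup_{\varphi_{inv}\in\mathcal B_s}\|\varphi_n-\varphi_{inv}\|_{L^p}\asymp(m+1)^{-sn},\qquad \inf\sup_{\varphi_{inv}\in\mathcal B_s}\|\varphi_n-\varphi_{inv}\|_*\asymp(m+1)^{-(s+1)n}.$$
*The least $n$ for which some $m$-jet method guarantees $\mathcal F(\varphi_n)\le\epsilon$ for all $\varphi_{inv}\in\mathcal B_s$ is*
$$\frac{\log\log(1/\epsilon)}{\log(m+1)}+O(1)\qquad(\epsilon\to0).$$

**Proof:** For a given $n$, apply Theorem 1 with $\alpha_n=1$ and all other $\alpha_j=0$. The upper bounds are those of Theorem 3. ■

**Conclusion:** For bounded or finitely smooth Robin parameters, the differentiability of $\mathcal F$ does not lead to superlinear convergence of the parameter. With $m$ derivatives, the best linear factor per evaluation in the weak norm is exactly $(m+1)^{-s-1}$. For bounded parameters and first derivatives, the setting of [6], this is one binary digit per evaluation. To do better on these classes, a method must use more of the residual than a fixed number of derivatives of $\mathcal F$ reveal. The method of Section 4 serves only to prove sharpness: it assumes exact arithmetic, and we make no claim about its computational cost. We do not claim that the exponent $s+6$ in Theorem 2 is optimal.

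## References

[1] Y. Arjevani, O. Shamir, R. Shiff (2019): *Oracle complexity of second-order methods for smooth convex optimization*, Math. Program., **178**, 327–360.

[2] L. Baratchart, L. Bourgeois, J. Leblond (2016): *Uniqueness results for inverse Robin problems with bounded coefficient*, J. Funct. Anal., **270**, 2508–2542.

[3] R. Brent, S. Winograd, P. Wolfe (1973): *Optimal iterative processes for root-finding*, Numer. Math., **20**, 327–341.

[4] E. Burman, M. Knöller, L. Oksanen (2025): *A computational method for the inverse Robin problem with convergence rate*, arXiv:2509.17571.

[5] S. Chaabane, I. Fellah, M. Jaoua, J. Leblond (2004): *Logarithmic stability estimates for a Robin coefficient in two-dimensional Laplace inverse problems*, Inverse Problems, **20**, 47–59.

[6] S. Chaabane, J. Ferchichi, K. Kunisch (2004): *Differentiability properties of the L¹-tracking functional and application to the Robin inverse problem*, Inverse Problems, **20**, 1083–1097.

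[7] V. Charisopoulos, D. Davis (2022): *A superlinearly convergent subgradient method for sharp semismooth problems*, arXiv:2201.04611.

[8] C. Clason, B. Jin (2012): *A semismooth Newton method for nonlinear parameter identification problems with impulsive noise*, SIAM J. Imaging Sci., **5**, 505–536.

[9] S. D. Fisher, C. A. Micchelli (1980): *The n-width of sets of analytic functions*, Duke Math. J., **47**, 789–801.

[10] B. Harrach (2019): *Uniqueness, stability and global convergence for a discrete inverse elliptic Robin transmission problem*, arXiv:1907.02759.

[11] O. Hinder, Y. Jiang (2026): *Asymptotic lower bounds for continuous optimization*, arXiv:2609.34303.

[12] C. König, F. Werner, T. Hohage (2015): *Convergence rates for exponentially ill-posed inverse problems with impulsive noise*, arXiv:1506.02126.

[13] H. T. Kung, J. F. Traub (1974): *Optimal order of one-point and multipoint iteration*, J. ACM, **21**, 643–651.

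[14] A. S. Nemirovsky, D. B. Yudin (1983): *Problem Complexity and Method Efficiency in Optimization*, Wiley.

[15] Ch. Pommerenke (1992): *Boundary Behaviour of Conformal Maps*, Springer.

[16] J. F. Traub, G. W. Wasilkowski, H. Woźniakowski (1988): *Information-Based Complexity*, Academic Press.
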